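# The Number of Layer Normalizations Needed to Approximate Oscillatory Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many normalization groups are needed by networks made of linear layers and parallel layer normalizations (PLN-Nets). Consider a PLN-Net on $[0,1]^d$ with depth $L$, norm size at most $n_s$, $N$ groups in its last hidden layer and $U$ groups before it, and put $m=\min\{d,L,n_s\}$. We prove that, whatever its weights, it approximates a high-frequency trigonometric polynomial in $L^2$ essentially no better than $(N+1)(2m+2)^U$ Fourier modes do. The required frequency is polynomial in the dimension, the degree and the inverse tolerance. We then give matching constructions for $\cos(\omega\sum_i\sin(2\pi\omega^8x_i))$, for large $d$, integers $\omega\ge d$, $n_s\ge3$ and $L^2$ error $1/2$. One hidden layer needs $\omega^{(1+o(1))d}$ groups at every such norm size. At depth $L\ge\log^2\omega$, the optimal number of groups is $\Theta(d\log\omega/\log m)$.

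## 1. Introduction

Approximation theory usually measures a network by its number of activation functions. Layer Normalization (LN) (Ba et al., 2016) is a nonlinearity of a different kind, because it computes one statistic of a group of neurons and divides the whole group by it. Ni et al. (2025) showed that this operation suffices for universal approximation when many groups are normalized in parallel. They called the resulting models PLN-Nets and derived approximation rates for them.

Those rates come from letting one group imitate one scalar neuron, so they do not improve when the groups become larger. The accompanying lower bound (their Theorem 4.1) covers one group in one hidden layer. This leaves open how many groups can be saved by using large groups and depth together.

We answer this question for an oscillatory target, through a lower bound that applies to all high-frequency trigonometric polynomials (Theorem 4.1). The bound measures a network by the number of Fourier modes it can match. This number is linear in the number of groups in the last hidden layer. Each earlier group multiplies it by at most $2m+2$, where $m$ is the minimum of the input dimension, the depth and the norm size. No restriction is placed on the depth, widths or weights.

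The dependence on $m$ is real. We use Hadamard matrices to compute many sines with shared normalizations (Lemma 5.3). For

$$f_{d,\omega}(\mathbf x)=\cos\Big(\omega\sum_{i=1}^d\sin(2\pi\omega^8x_i)\Big),\tag{1}$$

with $d$ large, $\omega\ge d$ an integer, $n_s\ge3$ and $L^2$ error $1/2$, we obtain the following (Theorem 5.1).

| Depth | Optimal number of groups |
|---|---|
| $1$ | $\omega^{(1+o(1))d}$ |
| $2$ | $O(d\omega^8)$ |
| $L\ge\log^2\omega$ | $\Theta\big(d\log\omega/\log\min\{d,L,n_s\}\big)$ |

For example, take $\omega=d$. Imitating neurons one by one then costs $\Omega(d\log d)$ groups at any depth, while $\Theta(d)$ groups are optimal when $L,n_s\ge d$. Finally, for $n_s\ge d+2$ and $L\ge\log^2\omega$, we show that each group before the last layer is worth a factor $m^{\Theta(1)}$ in the size of that layer, up to lower-order terms in the exponent (Theorem 5.2).

## 2. Related Work

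The expressive power of LN alone was studied by Ni et al. (2024), who classified finite samples with narrow deep networks. The closest work is Ni et al. (2025), whose model we use. Ni et al. (2026) examined normalization next to an activation, and we use their observation that one large extra coordinate makes a normalization almost linear. The lower bounds in the latter two papers concern a single normalization.

Exponential separations between one and two hidden layers go back to Eldan & Shamir (2016) and Daniely (2017). Their targets are functions of one quadratic form, and quadratic neurons can approximate the radial example efficiently (Fan et al., 2018). This matters here because an LN group also computes a quadratic form. Venturi et al. (2022) used oscillatory targets with an additive phase, as in Eqn.1. Later work treats constant Lipschitz bounds (Safran et al., 2024), arbitrary ridge functions on a uniform cube (arXiv:2612.41251), and all adjacent ReLU depths under distributions far from the origin (Safran, 2026). For ReLU networks of unrestricted depth, Vardi et al. (2021) proved size lower bounds that are nearly linear in $d$. These results concern neurons with scalar affine inputs and do not cover groups of arbitrary size.

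Our proof borrows two ideas from algebraic complexity. Shifted partial derivatives were introduced by Kayal (2012) to study sums of powers of low-degree polynomials, and the underlying growth estimate is familiar from Bernstein (1972). Bounding computation by the degree of a variety is due to Strassen (1973), with extensions by Baur & Strassen (1983) and, for computations with square roots, Ben-Or (1983). These methods concern exact computation. We add a degree bound for normalization groups and a way to use it at constant $L^2$ error with unbounded weights. The logarithmic saving in our construction is similar in spirit to the saving in coin weighing (Lindström, 1965).

## 3. Preliminary and Notations

We write $\|\cdot\|_2$ for the norm of $L^2([0,1]^d)$, $|\cdot|$ for the Euclidean norm of a vector or the order of a multi-index, and $e(s)=e^{2\pi\mathrm is}$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change between occurrences.

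**Layer Normalization.** LN subtracts the coordinate mean from a vector and divides by the standard deviation. It returns $\mathbf 0$ when the deviation is zero.

**Definition 3.1** (PLN-Nets; Ni et al., 2025). A PLN layer splits its input into groups and applies LN to each group. A PLN-Net of depth $L$ alternates $L+1$ affine maps with $L$ PLN layers. The *norm size* of a group is its number of neurons.

We write $N$ for the number of groups in the last PLN layer. The other groups are called *inner*, and $U$ is their number.

**Spherical Projection.** Let $\mathrm{SP}(\mathbf h)=\mathbf h/|\mathbf h|$, with $\mathrm{SP}(\mathbf 0)=\mathbf 0$. If the columns of $\boldsymbol O$ are an orthonormal basis of the zero-sum subspace of $\mathbb R^{n_s}$, then

$$\mathrm{LN}(\mathbf h)=\sqrt{n_s}\,\boldsymbol O\,\mathrm{SP}(\boldsymbol O^\top\mathbf h),\qquad \mathrm{SP}(\mathbf v)=n_s^{-1/2}\boldsymbol O^\top\mathrm{LN}(\boldsymbol O\mathbf v).$$

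We may therefore treat a group of norm size $n_s$ as SP on $\mathbb R^{n_s-1}$ (Ni et al., 2024; 2025). A *regularized* PLN-Net uses $\mathbf h/\sqrt{|\mathbf h|^2+\epsilon}$ instead, where $\epsilon>0$ may depend on the group.

*Remark* 3.1. Our lower bounds allow unequal group sizes. In our constructions, padding with zeros makes every norm size exactly $n_s$.

**Fourier Approximation.** A trigonometric polynomial of degree $B$ is a function $F(\mathbf x)=\sum_{\eta\in\mathcal K}c_\eta e(\eta\cdot\mathbf x)$, where $\mathcal K=\{-B,\dots,B\}^d$. Let $\mathcal E_R(F)$ be the sum of $|c_\eta|^2$ after the $R$ largest terms are removed. It is the squared error of the best approximation by $R$ modes.

## 4. Lower Bounds for PLN-Nets of Any Depth

We first show that the derivatives of a PLN-Net satisfy many linear relations with polynomial coefficients. We then show that such relations limit approximation in $L^2$.

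### 4.1. The Shifted Derivatives of PLN-Nets

Fix a regularized PLN-Net $g:\mathbb R^d\to\mathbb R$ of depth $L$ and norm size at most $n_s$, and let $m=\min\{d,L,n_s\}$. If $\mathbf h_j$ is the input of the $j$-th inner group, put $t_j=(|\mathbf h_j|^2+\epsilon_j)^{-1/2}$. Let $\mathcal A_k$ be the space of functions $P(\mathbf x,t_1(\mathbf x),\dots,t_U(\mathbf x))$, where $P$ is a complex polynomial of total degree at most $k$.

**Lemma 4.1.** *For every $k\ge0$, $\dim\mathcal A_k\le(2m+2)^U\binom{k+d}{d}$.*

The proof is in Appendix A.2.

**Definition 4.1** (Shifted derivatives). For a smooth function $g$ on $\mathbb R^d$, let

$$\mathcal D_{k,M}(g)=\operatorname{span}_{\mathbb C}\{\partial^\beta(pg):\ p\text{ a polynomial},\ \deg p\le k,\ |\beta|\le M\}.$$

**Lemma 4.2.** *For the network above, all $k\ge0$ and all $M\ge1$,*

$$\dim\mathcal D_{k,M}(g)\le(N+1)(2m+2)^U\binom{k+5L^2M+d}{d}.$$

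The proof is in Appendix A.3. The order $M$ only shifts the argument of the binomial coefficient, so its effect disappears for large $k$.

### 4.2. From Derivatives to Approximation Error

An $L^2$ approximation need not approximate any derivative. The next lemma nevertheless converts the dimension bound into an error bound.

**Lemma 4.3.** *Let $F$ be a trigonometric polynomial of degree $B\ge1$, and let $\delta\in(0,1]$ and $M=2Bd$. Let $g$ be smooth on $\mathbb R^d$. Suppose that integers $R\ge1$ and $E\ge5M$ satisfy $\dim\mathcal D_{k,M}(g)\le R\binom{k+E+d}{d}$ for all $k$. Then, for every integer $\lambda\ge2200\,d^3E\delta^{-7/2}$,*

$$\|g-F(\lambda\,\cdot)\|_2^2\ge\mathcal E_R(F)-\delta\|F\|_2^2.$$

*Proof Sketch.* We multiply by polynomial windows and then apply frequency filters whose squares sum to one. This preserves a local $L^2$ norm. The filters are polynomials divided by one common function, so the outputs for $g$ lie in a small subspace. For the target, each Fourier mode occupies a different subspace. The complete proof is in Appendix A.4.

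**Theorem 4.1** (Fourier lower bound for PLN-Nets). *Let $F$ be a trigonometric polynomial of degree $B\ge1$ in $d$ variables. Let $\delta\in(0,1]$, and let $\lambda$ be an integer with*

$$\lambda\ge22000\,d^6B\,\log_2^2(2B+1)\,\delta^{-7/2}.\tag{2}$$

*Let $g$ be any PLN-Net with depth $L$, norm size at most $n_s$, $U$ inner groups and $N$ last-layer groups. Then*

$$\|g-F(\lambda\,\cdot)\|_2^2\ge\mathcal E_R(F)-\delta\|F\|_2^2,\qquad R=(N+1)\big(2\min\{d,L,n_s\}+2\big)^U.$$

The proof is in Appendix A.5. Eqn.2 does not involve the network. For a shallow network, $R=N+1$ at every norm size.

### 4.3. Extension to Other Normalizations

Theorem 4.1 covers RMSNorm (Zhang & Sennrich, 2019), with a group of size $n$ counted as norm size $n+1$. Its proof also covers regularized networks and arbitrary skip connections. The last layer may use the $(p,q)$-normalization of Ni et al. (2025), with $p,q$ even and $p/q$ an odd integer, provided the right side of Eqn.2 is multiplied by $p$. See Appendix A.5.

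**Summary.** On high-frequency targets, the last layer contributes linearly to the number of modes a PLN-Net can match. Each inner group contributes a factor of at most $2m+2$.

## 5. Approximations of an Explicit Function

We now consider $f=f_{d,\omega}$ from Eqn.1. Throughout this section, $d$ exceeds an absolute constant $d_0$, $\omega\ge d$ is an integer, $n_s\ge3$, and $m=\min\{d,L,n_s\}$. The spectrum of $f$ is spread over about $\omega^d$ modes, which gives the following bound (Appendix B.1).

**Lemma 5.1.** *Every PLN-Net $g$ of depth at most $L$ and norm size at most $n_s$ with $\|g-f\|_2\le1/2$ satisfies $(N+1)(2m+2)^U\ge(c\omega)^d$.*

### 5.1. Computing Sines by PLN-Nets

Our first construction is a standard consequence of polynomial approximation (Pinkus, 1999).

**Lemma 5.2.** *For $T\ge1$, a shallow PLN-Net with at most $9T$ groups of norm size $3$ approximates $\cos$ on $[-T,T]$ with uniform error at most $e^{-T}$.*

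The second construction uses large groups. A constant number of them can multiply an entire vector by a scalar. Hence $O(n)$ groups can apply an $n\times n$ sign matrix to $n$ angles stored as unit complex numbers. Applying a symmetric Hadamard matrix twice multiplies every angle by $n$, at a constant cost per angle.

**Lemma 5.3** (Sines with shared normalizations). *Let $n\ge2$ be a power of two with $n/2+2\le n_s$. Let $k\ge1$, $T\ge2$ and $r=\lceil2\log T/\log n\rceil$. There is a PLN-Net with norm size $n_s$, depth $2rn+1$ and at most $41r(k+n)$ groups that approximates every $\cos\theta_i$ and $\sin\theta_i$ within $1/T$, for all $\theta\in[-T,T]^k$.*

These lemmas are proved in Appendices B.2 and B.3.

### 5.2. The Optimal Number of Groups

Let $G(L,n_s)$ be the least total number of groups in a PLN-Net $g$ of depth at most $L$ and norm size at most $n_s$ with $\|g-f\|_2\le1/2$.

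**Theorem 5.1** (Optimal group counts). *For $d\ge d_0$, integers $\omega\ge d$ and $n_s\ge3$:*

1. $(c\omega)^d\le G(1,n_s)\le9\omega^{11}(4\omega+1)^d$.
2. $G(2,n_s)\le Cd\omega^8$.
3. *For $L\ge\log^2\omega$,*
$$c\,\frac{d\log\omega}{\log\min\{d,L,n_s\}}\le G(L,n_s)\le C\,\frac{d\log\omega}{\log\min\{d,L,n_s\}}.$$

*The lower bound in part 3 holds for every $L\ge2$. All upper bounds are attained with uniform error at most $1/\omega$.*

The proof is in Appendix B.5.

*Remark* 5.1. A network with activation $\phi(s)=s/\sqrt{1+s^2}$ is a PLN-Net of norm size $3$ with one group per neuron (Ni et al., 2025, Lemma 5.1). It therefore needs $\Omega(d\log\omega)$ neurons for this target. In the range of part 3, constructing PLN-Nets through $\phi$-networks loses a factor of order $\log m$ in the number of groups.

### 5.3. Trading Inner Groups for Width

**Theorem 5.2** (Value of an inner group). *Let $d\ge d_0$, let $\omega\ge d$ be an integer, and let $n_s\ge d+2$, $L\ge\log^2\omega$ and $U\ge0$. Let $N^*$ be the least number of last-layer groups needed for $\|g-f\|_2\le1/2$ with depth at most $L$, norm size at most $n_s$ and at most $U$ inner groups. Then*

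$$\log(N^*+1)\ge d\log\omega-U\log(2m+2)-Cd,$$

$$\log N^*\le\max\{0,\ d\log\omega-cU\log m\}+C(d+d^{1/4}\log\omega).$$

The proof is in Appendix B.4. Both error terms are $o(d\log\omega)$. In particular, if $U=o(d)$, the last layer needs $\omega^{(1-o(1))d}$ groups, however wide the earlier layers are.

**Summary.** For this target, the lower bound has the correct leading exponent at depth one. It gives the correct order of the total group count at every depth from $\log^2\omega$ upward.

## 6. Conclusion

**Conclusions.** We proved a lower bound for PLN-Nets on high-frequency periodic targets that allows any depth, norm size and weights. A Hadamard construction shows that the minimum of the dimension, depth and norm size in this bound governs the true cost of an explicit function, once the depth is at least $\log^2\omega$.

**Limitations and Future Work.** We count groups, and the savings from large groups need not be savings in neurons or parameters. The constructions use large weights, and the constants and the frequency threshold are not optimized. For $2\le L<\log^2\omega$, we do not determine the optimal count. The results concern the stated targets and do not determine worst-case rates on Sobolev balls.

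## Impact Statement

This work is mathematical, and we foresee no direct societal effects.

## A. Proofs of Section 4

### A.1. Degrees of Varieties

All varieties are complex and affine. The degree of an irreducible variety is the number of points in its intersection with a generic affine subspace of complementary dimension. The degree of a closed set is the sum of the degrees of its irreducible components. We use four standard facts.

- **(F1)** $\deg(X\cap Y)\le\deg X\deg Y$ (Heintz, 1983). Also $\deg(X\times\mathbb C)=\deg X$, and a hypersurface $\{P=0\}$ has degree at most $\deg P$.
- **(F2)** The closure of the image of $X$ under an affine map has degree at most $\deg X$ (Heintz, 1983).
- **(F3)** If $X$ is irreducible of dimension $k$, then $\Sigma(X)=\{(\mathbf v,t,t\mathbf v):\mathbf v\in X,\ t\in\mathbb C\}$ has degree $(k+1)\deg X$. Indeed, it is an affine chart of the Segre embedding of $\overline X\times\mathbb P^1$, whose Hilbert polynomial is the product of those of its factors.
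- **(F4)** If $X$ is irreducible of dimension $d$, the restrictions to $X$ of polynomials of degree at most $k$ form a space of dimension at most $\deg X\binom{k+d}{d}$ (Chardin, 1989).

The next lemma bounds the cost of dividing many coordinates by one scalar.

**Lemma A.1.** *Let $X$ be irreducible of dimension $k$. Let $\ell_0,\dots,\ell_n$ be affine functions, with $\ell_0$ not identically zero on $X$. Then*

$$\Gamma(X)=\{(\mathbf v,t,t\ell_1(\mathbf v),\dots,t\ell_n(\mathbf v)):\ \mathbf v\in X,\ t\ell_0(\mathbf v)=1\}$$

*is irreducible of dimension $k$, and $\deg\Gamma(X)\le(\min\{k,n+1\}+1)\deg X$.*

*Proof.* The closed set $\Gamma(X)$ is isomorphic to $X\setminus\{\ell_0=0\}$, which gives the first claim. Each $t\ell_i(\mathbf v)$ is linear in $(t,t\mathbf v)$. Hence $\Gamma(X)$ is a linear image of a hyperplane section of $\Sigma(X)$. By (F1)–(F3),

$$\deg\Gamma(X)\le(\dim X+1)\deg X.\tag{3}$$

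Now suppose $k>n+1$. Choose $k$ affine equations that cut $\Gamma(X)$ in exactly $\deg\Gamma(X)$ points. After Gaussian elimination, at most $n+1$ of them involve the last $n+1$ coordinates. The others define an affine subspace $\Lambda$ in the variables $\mathbf v$.

Every intersection point lies in $\Gamma(W)$ for some component $W$ of $X\cap\Lambda$. For such a $W$, the remaining equations, at most $n+1$ in number, cut the irreducible variety $\Gamma(W)$ in a nonempty finite set. Thus $\dim W\le n+1$. By (F1) and Eqn.3, this set has at most $(n+2)\deg W$ points. Summing over $W$ and using $\deg(X\cap\Lambda)\le\deg X$ proves the lemma. $\square$

### A.2. Proof of Lemma 4.1

*Proof.* Number the inner groups in order of their layers. Put $\sigma_j=1/t_j$ and $\mathbf y_j=t_j\mathbf h_j$. Each $\mathbf h_j$ is an affine function of $\mathbf x$ and of outputs from earlier layers.

All these functions are real analytic on $\mathbb R^d$ and algebraic over $\mathbb C(\mathbf x)$. Analytic functions on $\mathbb R^d$ form an integral domain. Therefore the graph of any list of these functions has an irreducible Zariski closure of dimension $d$. Let $V$ be this closure for $(t_1,\dots,t_U)$. By (F4), it suffices to prove $\deg V\le(2m+2)^U$.

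**Step 1: The depth bound.** By induction, an input of layer $\ell$ is a polynomial of degree at most $\ell$ in $\mathbf x$ and the $t_i$ of earlier layers. Since inner groups have $\ell\le L-1$, the $U$ equations

$$t_j^2(\mathbf h_j^\top\mathbf h_j+\epsilon_j)=1$$

have degree at most $2L$. For each $\mathbf x\in\mathbb C^d$ they have finitely many solutions, because the earlier variables leave at most two choices for $t_j$. Their zero set thus has dimension at most $d$, and $V$ is one of its components. By (F1), $\deg V\le(2L)^U$.

**Step 2: The dimension and norm-size bound.** Let $V_j$ be the closure of the graph of $(\sigma_i,t_i,\mathbf y_i)_{i\le j}$, with $V_0=\mathbb C^d$. The vector $\mathbf h_j$ is affine in the coordinates of $V_{j-1}$.

Adjoining $\sigma_j$ gives a component $X$ of the $d$-dimensional set

$$(V_{j-1}\times\mathbb C)\cap\{\sigma_j^2=\mathbf h_j^\top\mathbf h_j+\epsilon_j\},$$

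so $\deg X\le2\deg V_{j-1}$. Next, $V_j=\Gamma(X)$, where $\ell_0=\sigma_j$ and $\ell_1,\dots,\ell_n$ are the $n\le n_s-1$ entries of $\mathbf h_j$. Lemma A.1 gives

$$\deg V_j\le2(\min\{d,n_s\}+1)\deg V_{j-1}.$$

Finally, $V$ is the closure of a coordinate projection of $V_U$. By (F2), $\deg V\le(2\min\{d,n_s\}+2)^U$. Together with Step 1, this proves the claim. $\square$

### A.3. Proof of Lemma 4.2

*Proof.* Let $\partial$ be any first-order partial derivative. For an inner group in layer $\ell$, the entries of $\mathbf h$ lie in $\mathcal A_\ell$ and those of $\mathbf y=t\mathbf h$ lie in $\mathcal A_{\ell+1}$. Moreover,

$$\partial t=-t^3\,\mathbf h^\top\partial\mathbf h,\qquad\partial\mathbf y=t\big(\partial\mathbf h-\mathbf y\,\mathbf y^\top\partial\mathbf h\big).$$

In layer 1, $\partial\mathbf h$ is constant. Passing through layer $\ell$ raises its degree by at most $2\ell+3$, so in layer $\ell$ its degree is at most $(\ell+1)^2-4$. Hence $\partial t$ has degree at most $(\ell+1)^2+\ell-1\le2L^2$. By the chain rule, $\partial\mathcal A_k\subseteq\mathcal A_{k+2L^2}$.

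The output has the form

$$g=\sum_{i=0}^NP_iQ_i^{-1/2},\qquad P_i\in\mathcal A_L,\quad0<Q_i\in\mathcal A_{2L},\quad Q_0=1.\tag{4}$$

The identity $\partial(PQ^{-s})=(Q\,\partial P-sP\,\partial Q)Q^{-s-1}$ raises the degree of the numerator by at most $2L+2L^2\le4L^2$. So does the identity $PQ^{-s}=(PQ)Q^{-s-1}$. After $M$ steps of either kind, and since $L+4L^2M\le5L^2M$, we get

$$\mathcal D_{k,M}(g)\subseteq\sum_{i=0}^NQ_i^{-1/2-M}\mathcal A_{k+5L^2M}.$$

Lemma 4.1 finishes the proof. $\square$

### A.4. Proof of Lemma 4.3

*Proof.* By scaling, assume $\|F\|_2=1$. Write $f=F(\lambda\,\cdot)$ and set

$$\mu=2\lceil E/d\rceil,\qquad A=\lceil10d^2\mu/\delta\rceil,\qquad\gamma=\delta/(4d),\qquad I=\tbinom{A+d}{d}.$$

Since $E\ge10Bd$, we have $\mu/2>2B$ and $E\le d\mu\le3E$. We use the Fourier transform $\widehat u(\zeta)=\int u(\mathbf x)e(-\zeta\cdot\mathbf x)\,d\mathbf x$.

**Step 1: Polynomial windows.** For $n\ge\mu$, let $q_n$ be the associated Legendre function $P_n^\mu$, normalized in $L^2[-1,1]$. These functions are orthonormal. As $\mu$ is even, $q_n$ is a polynomial of degree $n$ divisible by $(1-s^2)^{\mu/2}$. It satisfies (DLMF, §§14.2 and 14.17)

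$$-\big((1-s^2)q_n'\big)'+\frac{\mu^2q_n}{1-s^2}=n(n+1)q_n,\qquad\int_{-1}^1\frac{q_n^2}{1-s^2}\,ds=\frac{2n+1}{2\mu}.$$

Multiply the equation by $q_n/(1-s^2)$ and integrate by parts. This gives

$$\int_{-1}^1q_n'^2\,ds+\int_{-1}^1\frac{(\mu^2-1-s^2)\,q_n^2}{(1-s^2)^2}\,ds=\frac{n(n+1)(2n+1)}{2\mu}.$$

The second integral is nonnegative, so $\int q_n'^2\le(n+1)^3/\mu$.

For each multi-index $a$ with $|a|\le A$, define

$$p_a(\mathbf x)=\prod_{i=1}^d\sqrt{2/\gamma}\;q_{\mu+a_i}(2x_i/\gamma-1)$$

on $[0,\gamma]^d$, and let $p_a=0$ elsewhere. These $I$ windows are orthonormal. On $[0,\gamma]^d$ they are polynomials of degree at most $A+d\mu$. Since $A+d\mu+d\le13d^2\mu/\delta$,

$$\int|\nabla p_a|^2\le\frac4{\gamma^2}\frac{(A+d\mu+d)^3}{\mu}\le\big(375\,d^4\mu\,\delta^{-5/2}\big)^2\le\big(1125\,d^3E\delta^{-5/2}\big)^2.$$

Put $\kappa=\delta/6$. By Plancherel's theorem and the assumption on $\lambda$,

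$$\int4|\zeta/\lambda|^2\,|\widehat{p_a}(\zeta)|^2\,d\zeta=\frac1{\pi^2\lambda^2}\int|\nabla p_a|^2\le\kappa^2.\tag{5}$$

**Step 2: Frequency filters.** For integers $|j|\le B$, let

$$b_j(s)=(-1)^{B-j}\prod_{|i|\le B,\ i\ne j}(s-i),\qquad b=\Big(\sum_jb_j^2\Big)^{1/2},\qquad\psi_j=b_j/b.$$

The function $b$ is bounded away from zero on $\mathbb R$. Also $\sum_j\psi_j^2=1$ and $\psi_j(j)=1$. For $0<|s|<1$, the value $\psi_j(j+s)$ is positive, and

$$\psi_j(j+s)^2=\frac{s^{-2}}{\sum_{|i|\le B}(j+s-i)^{-2}}\ge\frac{s^{-2}}{\sum_{i\in\mathbb Z}(s-i)^{-2}}=\Big(\frac{\sin\pi s}{\pi s}\Big)^2.$$

Thus $1-\psi_j(j+s)\le2s^2$. This inequality also holds for $|s|\ge1$, since $\psi_j\ge-1$.

For $\eta\in\mathcal K$, let $\psi_\eta(\mathbf s)=\prod_i\psi_{\eta_i}(s_i)$. Each factor lies in $[-1,1]$, so telescoping the product gives

$$\sum_{\eta\in\mathcal K}\psi_\eta^2=1,\qquad1-\psi_\eta(\eta+\mathbf s)\le2|\mathbf s|^2.\tag{6}$$

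**Step 3: The transform.** For a function $u$ and a shift $\mathbf y$, let $u_{\mathbf y}=u(\cdot+\mathbf y)$. Define an array of functions in $L^2(\mathbb R^d)$ by

$$(T_{\mathbf y}u)_{a,\eta}(\zeta)=I^{-1/2}\,\psi_\eta(\zeta/\lambda)\,\widehat{p_au_{\mathbf y}}(\zeta).$$

The squared norm of an array is the sum of the squared norms of its entries. By Eqn.6, $\|T_{\mathbf y}u\|^2=\int\rho\,|u_{\mathbf y}|^2$, where $\rho=I^{-1}\sum_ap_a^2$ is a probability density on $[0,\gamma]^d$. The cube $Y=[0,1-\gamma]^d$ has volume at least $1-\delta/4$, and Fubini's theorem gives

$$\int_Y\|T_{\mathbf y}u\|^2\,d\mathbf y\le\|u\|_2^2.\tag{7}$$

**Step 4: The entries for $g$ lie in a small subspace.** The numerator of $\psi_\eta$ has degree $2B$ in each variable, and its denominator does not depend on $\eta$. Each entry of $T_{\mathbf y}g$ is therefore $1/\prod_ib(\zeta_i/\lambda)$ times the Fourier transform of a linear combination of the functions

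$$\partial^\beta(p_ag_{\mathbf y}),\qquad\beta\in\{0,\dots,2B\}^d.$$

The windows vanish to order at least $\mu/2>2B$ on each face, so no boundary terms arise. These functions are thus elements of $\mathcal D_{A+d\mu,M}(g_{\mathbf y})$ multiplied by the indicator of $[0,\gamma]^d$. Translation does not change the dimension of that space. Hence all entries of $T_{\mathbf y}g$ lie in one subspace $W_{\mathbf y}\subset L^2(\mathbb R^d)$ with

$$\dim W_{\mathbf y}\le R\binom{A+2d\mu+d}{d}\le RI\Big(1+\frac{2d\mu}A\Big)^d\le RIe^{\delta/5}\le RI\Big(1+\frac\delta4\Big).\tag{8}$$

**Step 5: The entries for the target.** Let $\chi$ be the indicator of $[-1/2,1/2)^d$, and define

$$v_{a,\eta}(\zeta)=\widehat{p_a}(\zeta-\lambda\eta)\,\chi(\zeta/\lambda-\eta),\qquad(S_{\mathbf y})_{a,\eta}=I^{-1/2}c_\eta\,e(\lambda\eta\cdot\mathbf y)\,v_{a,\eta}.$$

Since $1-\chi(\mathbf s)\le4|\mathbf s|^2$, Eqn.5 gives $1-\kappa^2\le\|v_{a,\eta}\|^2\le1$. The cutoffs for distinct $\eta$ have disjoint supports, and the windows are orthonormal. Bessel's inequality therefore gives

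$$\sum_{a,\eta}|\langle w,v_{a,\eta}\rangle|^2\le\|w\|^2\qquad\text{for all }w\in L^2(\mathbb R^d).\tag{9}$$

We can write $T_{\mathbf y}f-S_{\mathbf y}=\sum_{\xi\in\mathcal K}c_\xi e(\lambda\xi\cdot\mathbf y)Z_\xi$, where

$$(Z_\xi)_{a,\eta}(\lambda\xi+\lambda\mathbf s)=I^{-1/2}\,\widehat{p_a}(\lambda\mathbf s)\big[\psi_\eta(\xi+\mathbf s)-\mathbf 1_{\eta=\xi}\,\chi(\mathbf s)\big].$$

Summed over $\eta$, the squared bracket equals $2-2\psi_\xi(\xi+\mathbf s)$ when $\chi(\mathbf s)=1$, and equals $1$ otherwise. In both cases it is at most $4|\mathbf s|^2$. By Eqn.5, $\|Z_\xi\|\le\kappa$. Since $\lambda$ is an integer, the characters $e(\lambda\xi\cdot\mathbf y)$ are orthonormal on $[0,1]^d\supset Y$, so

$$\int_Y\|T_{\mathbf y}f-S_{\mathbf y}\|^2\,d\mathbf y\le\kappa^2.\tag{10}$$

**Step 6: Final error bound.** Fix $\mathbf y$. Let $\Pi$ be the orthogonal projection onto $W_{\mathbf y}$, and put $\tau_\eta=I^{-1}\sum_a\|\Pi v_{a,\eta}\|^2\in[0,1]$. Apply Eqn.9 to an orthonormal basis of $W_{\mathbf y}$ and use Eqn.8. This gives $\sum_\eta\tau_\eta\le(1+\delta/4)R$.

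The numbers $\tau_\eta/(1+\delta/4)$ lie in $[0,1]$ and sum to at most $R$. Hence

$$\sum_\eta|c_\eta|^2\tau_\eta\le(1+\delta/4)\big(1-\mathcal E_R(F)\big).$$

Every entry of $T_{\mathbf y}g$ lies in $W_{\mathbf y}$, so

$$\|S_{\mathbf y}-T_{\mathbf y}g\|^2\ge\sum_\eta|c_\eta|^2(1-\kappa^2-\tau_\eta)\ge\mathcal E_R(F)-\delta/4-\kappa^2.$$

Integrate over $Y$, and use Eqn.7, Eqn.10 and the triangle inequality:

$$\mathcal E_R(F)-\delta/2-\kappa^2\le\int_Y\|S_{\mathbf y}-T_{\mathbf y}g\|^2\,d\mathbf y\le(\|f-g\|_2+\kappa)^2.$$

If $\|f-g\|_2\ge1$, there is nothing to prove. Otherwise,

$$\|f-g\|_2^2\ge\mathcal E_R(F)-\delta/2-2\kappa-2\kappa^2\ge\mathcal E_R(F)-\delta.\qquad\square$$

### A.5. Proof of Theorem 4.1 and Its Extensions

*Proof.* If $R\ge(2B+1)^d$, then $\mathcal E_R(F)=0$ and the claim is trivial. Otherwise, $N\ge1$ and $U\ge L-1$ give $2^L\le R<(2B+1)^d$, so $L\le d\log_2(2B+1)$.

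For a regularized network, Lemma 4.2 supplies the hypothesis of Lemma 4.3 with $E=10L^2Bd$. Eqn.2 implies $\lambda\ge2200\,d^3E\delta^{-7/2}$, so the theorem follows in this case.

For an unregularized network, use a parameter $\epsilon_\ell>0$ in layer $\ell$. Let $\epsilon_1\to0$, then $\epsilon_2\to0$, and so on. Each limit is pointwise, including at zero inputs, because the later layers are still continuous. The outputs are uniformly bounded on the cube. By dominated convergence, the inequality survives every limit. $\square$

Appendices A.2 and A.3 use only that each layer input, and the final output, is affine in $\mathbf x$ and earlier outputs. Skip connections are therefore allowed.

A $(p,q)$-normalization maps $\mathbf h\in\mathbb R^n$ to the vector with entries $h_i^{p/q}/(n^{-1}\sum_jh_j^p)^{1/q}$, taken to be zero at $\mathbf h=\mathbf 0$. After regularization, a last layer of this kind gives Eqn.4 with exponent $-1/q$ and $P_i,Q_i\in\mathcal A_{pL}$. The proof of Lemma 4.2 then gives the shift $5pL^2M$, and the rest is unchanged.

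## B. Proofs of Section 5

Throughout, $\lambda=\omega^8$. The notation $o(1)$ refers to $d\to\infty$, uniformly in $\omega\ge d$.

### B.1. Proof of Lemma 5.1

*Proof.* Write $e^{\mathrm i\omega\sin2\pi s}=\sum_kJ_k(\omega)e(ks)$, where

$$J_k(\omega)=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i\varphi(\theta)}\,d\theta,\qquad\varphi(\theta)=\omega\sin\theta-k\theta.$$

These Bessel coefficients are real and have modulus at most one.

**Step 1: Truncation.** Shifting the contour by $-\mathrm i\operatorname{sign}k$ gives $|J_k(\omega)|\le e^{\omega\sinh1-|k|}$. Thus $u(s)=\sum_{|k|\le2\omega}J_k(\omega)e(ks)$ is uniformly within $2e^{-0.8\omega}$ of $e^{\mathrm i\omega\sin2\pi s}$. Replacing at most $d$ such factors by $u$ changes their product by at most

$$(1+2e^{-0.8\omega})^d-1=o(1/\omega).\tag{11}$$

In particular, $F(\mathbf x)=\operatorname{Re}\prod_iu(x_i)$ has degree $2\omega$ and satisfies $\|f-F(\lambda\,\cdot)\|_\infty=o(1)$.

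**Step 2: The coefficients are spread out.** We use van der Corput's lemma (Stein, 1993, Chapter VIII). On an interval, $|\int e^{\mathrm i\varphi}|\le C/a$ if $\varphi'$ is monotone and $|\varphi'|\ge a$. Also $|\int e^{\mathrm i\varphi}|\le C/\sqrt a$ if $|\varphi''|\ge a$.

For $|k|\le2\omega$, let $D=\max\{1,||k|-\omega|\}$. The set where $1-|\cos\theta|\le D/(2\omega)$ has length at most $C\sqrt{D/\omega}$. If $|k|\ne\omega$, then $|\varphi'|\ge D/2$ on this set. In either case, it contributes at most

$$C\min\{1/D,\sqrt{D/\omega}\}\le C(\omega D)^{-1/4}.$$

On its complement, $\sin^2\theta\ge D/(2\omega)$, so $|\varphi''|\ge\sqrt{\omega D/2}$. Both sets split into boundedly many intervals on which $\varphi'$ is monotone. Hence $|J_k(\omega)|\le C(\omega D)^{-1/4}$, and

$$\sum_{|k|\le2\omega}|J_k(\omega)|^3\le C_1\omega^{-1/2}$$

for an absolute constant $C_1$.

Taking the real part of a function does not increase the $\ell^3$ norm of its Fourier coefficients. The coefficients of $F$ therefore satisfy $\sum|c_\eta|^3\le(C_1\omega^{-1/2})^d$. By Hölder's inequality,

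$$\|F\|_2^2-\mathcal E_R(F)\le\big(R\,(C_1^2/\omega)^d\big)^{1/3}.\tag{12}$$

**Step 3: The lower bound.** Step 2 also gives $|J_0(2\omega)|\le C\omega^{-1/2}$. Hence $\|f\|_2^2=\frac12+\frac12J_0(2\omega)^d=\frac12+o(1)$, and likewise $\|F\|_2^2=\frac12+o(1)$.

For $B=2\omega$ and $\delta=1/10$, the right side of Eqn.2 is $O(\omega^7\log^2\omega)$, which is below $\lambda$ for $d\ge d_0$. Let $R=(N+1)(2m+2)^U$. If $\|g-f\|_2\le1/2$, Theorem 4.1 gives $\mathcal E_R(F)\le\frac14+\frac1{20}+o(1)$. The left side of Eqn.12 is then at least $1/8$, so $R\ge8^{-3}(\omega/C_1^2)^d$. $\square$

### B.2. Proof of Lemma 5.2

*Proof.* Let $D=\lceil8T\rceil\le9T$. The Taylor polynomial of $\cos$ of degree less than $D$ has error at most $T^D/D!\le(e/8)^D<e^{-T}$ on $[-T,T]$.

The function $\phi(s)=s/\sqrt{1+s^2}$ is the first entry of $\mathrm{SP}(s,1)$. It is analytic and not a polynomial, so there is a point $b$ with $\phi^{(j)}(b)\ne0$ for all $j<D$. As $\tau\to0$,

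$$\tau^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\phi(b+i\tau s)\longrightarrow\phi^{(j)}(b)\,s^j$$

uniformly on $[-T,T]$. Thus the $D$ groups computing $\phi(b+i\tau s)$, $0\le i<D$, approximate the Taylor polynomial arbitrarily well. $\square$

### B.3. Proof of Lemma 5.3

*Proof.* **Step 1: Two operations.** Let $\mathrm{SP}'$ denote SP with its last output coordinate dropped. As $\tau\to0$, uniformly on compact sets,

$$\frac{\mathrm{SP}'(\tau\mathbf y,1)}{\tau}\to\mathbf y,\qquad\frac{\mathrm{SP}'(\tau^2\mathbf y,1-\tau s)-\mathrm{SP}'(\tau^2\mathbf y,1+\tau s)}{2\tau^3}\to s\mathbf y.\tag{13}$$

The first limit is the linearization of Ni et al. (2026). The second follows from $\mathrm{SP}'(\tau^2\mathbf y,1\mp\tau s)=\tau^2\mathbf y(1\pm\tau s+O(\tau^2))$.

So one group copies a real vector of length at most $n_s-2$, and two groups multiply it by a variable scalar. Locally uniform convergence to continuous maps is preserved under finite composition. We may therefore treat these operations as exact and choose $\tau$ small at the end.

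A vector in $\mathbb C^n$ splits into four real vectors of length $n/2\le n_s-2$. Copying it takes four groups, and multiplying it by a real scalar takes eight.

**Step 2: One Hadamard round.** Let $\boldsymbol H$ be the Sylvester matrix of order $n$. Its entries are $\pm1$, and $\boldsymbol H^2=n\boldsymbol I$. Let $\boldsymbol D_j$ be the diagonal matrix formed from its $j$-th column.

Given $\mathbf z=(e^{\mathrm i\alpha_j})_{j\le n}$, start with $\mathbf w=(1,\dots,1)$. For $j=1,\dots,n$, use one layer to copy $\mathbf z$ and update

$$\mathbf w\leftarrow(\operatorname{Re}z_j)\,\mathbf w+(\operatorname{Im}z_j)\,\mathrm i\boldsymbol D_j\mathbf w.$$

This layer has $4+8+8=20$ groups and multiplies $w_l$ by $e^{\mathrm iH_{lj}\alpha_j}$. After $n$ layers, $\mathbf w$ has the angles $\boldsymbol H\alpha$. The reset $(\mathbf z,\mathbf w)\leftarrow(\mathbf w,(1,\dots,1))$ is affine. Hence $2r$ rounds multiply all angles by $K=n^r\ge T^2$.

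**Step 3: The network.** Pad $\theta$ with zeros to a multiple of $n$, giving at most $k+n$ entries. The first layer computes $\mathrm{SP}(K,\theta_j)$ for each entry. This is the unit complex number with angle $\arctan(\theta_j/K)$.

Apply $2r$ rounds to all blocks of $n$ entries in parallel. The resulting angles satisfy

$$|K\arctan(\theta_j/K)-\theta_j|\le\frac{T^3}{3K^2}\le\frac1{3T}.$$

For small $\tau$, the total error is at most $1/T$. The depth is $2rn+1$, and the number of groups is at most

$$(k+n)+20\cdot2rn\cdot\frac{k+n}n\le41r(k+n).\qquad\square$$

### B.4. Proof of Theorem 5.2

We first fix parameters that work for every $n_s\ge3$ and $L\ge\log^2\omega$. Let $n$ be the largest power of two not exceeding $\max\{2,m^{1/4}\}$. Then $m^{1/8}\le n\le2m^{1/4}$ and $n/2+2\le n_s$. Take $T=2\pi\lambda$ and $r=\lceil2\log T/\log n\rceil$. Since $2\le m\le\omega$, for $d\ge d_0$ we have

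$$r\le C\frac{\log\omega}{\log m},\qquad2(2rn+1)\le CL^{1/4}\log\omega\le CL^{3/4}\le L.\tag{14}$$

*Proof.* The lower bound is Lemma 5.1. For the upper bound, set

$$k=\min\big\{d,\ \max\{0,\lfloor U/(44r)\rfloor-n\}\big\}.$$

**Step 1: The inner layers.** Write $S=\omega\sum_{i\le k}\sin(2\pi\lambda x_i)$ and $\mathbf x'=(x_{k+1},\dots,x_d)$. If $k=0$, use no inner layers.

Otherwise, Lemma 5.3 computes $S$ within $\omega d/T=o(1/\omega)$. Since $n_s\ge d+2$, one further group per layer copies $\mathbf x'$ to arbitrary accuracy by Eqn.13. The number of inner groups is at most $41r(k+n)+2rn+1\le44r(k+n)\le U$.

**Step 2: The last layer.** By Eqn.11, $f$ is within $o(1/\omega)$ of

$$\Psi(S,\mathbf x')=\operatorname{Re}\Big(e^{\mathrm iS}\prod_{i>k}u(\lambda x_i)\Big)=\sum_{\xi\in\{-2\omega,\dots,2\omega\}^{d-k}}\Big(\prod_iJ_{\xi_i}(\omega)\Big)\cos(S+2\pi\lambda\,\xi\cdot\mathbf x').$$

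The function $\Psi$ is $2$-Lipschitz in $S$ and uniformly continuous in $\mathbf x'$. Using the computed values of $S$ and $\mathbf x'$ therefore adds an error of $o(1/\omega)$.

Each cosine argument is affine in these computed values and lies in $[-\omega^{11},\omega^{11}]$. Approximate each cosine by Lemma 5.2. This adds at most $(4\omega+1)^de^{-\omega^{11}}=o(1/\omega)$ to the error. We obtain uniform error at most $1/\omega$ with

$$N\le9\omega^{11}(4\omega+1)^{d-k}.\tag{15}$$

**Step 3: Network size.** The depth is at most $2rn+2\le L$. By the choice of $k$,

$$d-k\le\max\{0,\ d-U/(44r)\}+n+1.$$

Substitute this into Eqn.15 and take logarithms. Eqn.14 and $n\le2d^{1/4}$ give the stated bound. $\square$

### B.5. Proof of Theorem 5.1

*Proof.* **Part 1.** The lower bound is Lemma 5.1 with $U=0$, after decreasing $c$. The upper bound is Step 2 of Appendix B.4 with $k=0$, which uses one hidden layer and norm size $3$.

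**Part 2.** In the first layer, apply Lemma 5.2 with $T=2\pi\lambda$ to each $\sin(2\pi\lambda x_i)=\cos(2\pi\lambda x_i-\pi/2)$. In the second layer, apply it with $T=2\omega d$ to the outer cosine. This uses $O(d\omega^8)$ groups. The error is at most $\omega de^{-2\pi\lambda}+e^{-2\omega d}\le1/\omega$.

**Part 3.** For $L\ge2$ we have $m\ge2$, so $2m+2\le m^3$. Also $N+1\le2^N$. Lemma 5.1 gives

$$m^{3(N+U)}\ge(c\omega)^d\ge\omega^{d/2}.$$

Thus $N+U\ge d\log\omega/(6\log m)$.

For the upper bound, take $n,r,T$ from Appendix B.4. Apply Lemma 5.3 to the $d$ angles $2\pi\lambda x_i$. This computes the phase $\omega\sum_i\sin(2\pi\lambda x_i)$ within $\omega d/T$. The computed phase lies in $[-T,T]$, so a second application with $k=1$ computes its cosine.

The uniform error is at most $(\omega d+1)/T\le1/\omega$. By Eqn.14, the depth is at most $L$, and the number of groups is at most

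$$41r(d+2n+1)\le C\,\frac{d\log\omega}{\log m}.\qquad\square$$
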